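\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathcal P}
\newcommand{\X}{\mathbf X}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\ab}{\bar\alpha}

\title{A short proof of the error bound for time averages\\ of approximating Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the mean square error bound of Johndrow and Mattingly for
approximating Markov chains from two one-step inequalities, with no Poisson
equation and no martingale. The argument also saves one power of the spectral
gap in the variance term.

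\medskip\noindent
\emph{Keywords:} Markov chain Monte Carlo, perturbation bound, Lyapunov
function, weighted total variation.
\end{abstract}

When a Markov kernel $\P$ is expensive to simulate, expectations under its
invariant measure $\mu_0$ are often estimated by time averages of a cheaper
kernel $\P_\epsilon$. The main variation bound of Johndrow and Mattingly
\cite[Theorem 1.11]{JM} says what this substitution costs. Suppose the kernels
share a Lyapunov function $V$, are $\epsilon$-close in weighted total variation,
and $\P$ satisfies the hypotheses of Harris' theorem. Then the average of a
function $|\varphi|<\sqrt V$ over $n$ steps has mean square error
$\mathcal O(\epsilon+n^{-1})$. It is not assumed that $\epsilon$ is small or
that $\P_\epsilon$ is ergodic.

The proof in \cite{JM} solves the Poisson equation for $\P$, bounds the growth
of the solution, and splits the error into a martingale, a boundary term and a
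perturbation term. The three are estimated separately, the last through a double
sum of two-time moments of $\sqrt V$.

We need none of these steps. If $S_k$ is the error accumulated before time $k$,
the growth of $\E S_k^2$ is governed by the signed measure
\[
 \nu_k=\E\big[S_k(\delta_{X_k^\epsilon}-\mu_0)\big].
\]
This measure has mass zero, so $\P$ contracts it. Taking a step with
$\P_\epsilon$ instead costs a multiple of $(\E S_{k+1}^2)^{1/2}$, which is the
quantity being estimated. Summing these two facts over $k$ proves the theorem.
It also shows that the variance term is of order $\{n(1-\ab)\}^{-1}$ in the
spectral gap $1-\ab$, where \cite{JM} has $\{n(1-\ab)^2\}^{-1}$. The formula
printed in \cite{JM} for the leading constant needs a correction, which we
explain in Section~\ref{sec:constants}.

Several ingredients are borrowed. The contraction of $\P$ is due to Hairer and
Mattingly \cite{HM}; we include their argument in the Appendix so that no result
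is used without proof. Combining contraction with the triangle inequality is the
standard way to compare the marginal laws of two chains \cite{RS,JM}; see the
survey \cite{RSQ}. Recursions for moments restricted to the current state are
standard for Markov jump linear systems \cite{CFM}, and give exact mean square
errors for learning algorithms in \cite{HS}. Our last step is the discrete form
of Ou-Iang's inequality; see \cite{CR}. What we add is the application of the
perturbation argument to $\nu_k$, where it closes on itself.

Later variants of the bound appear in \cite{JOB} and, again by way of the Poisson
equation, in \cite{HJ}; for that method see \cite{GM,MST}. The elementary proofs
closest to ours expand the square and sum covariances, as in
\cite[Theorems 2.5 and 2.6]{JMMD} under Doeblin's condition and in
\cite[Theorem 2.2 and Proposition 2.3]{CDJT} from a stationary start. They first
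show that $\P_\epsilon$ itself mixes, which requires $\epsilon$ to be small, so
they do not cover the theorem proved here.

\section{Time averages in weighted total variation}\label{sec:main}

We state the hypotheses on the exact kernel, then those on the approximation,
and then prove the bound. The four assumptions are Assumptions 1.1, 1.2, 1.4 and
1.7 of \cite{JM}.

\subsection{Contraction of the exact kernel}

The state space $\X$ is Polish and all functions are measurable. We write
$\nu f=\int f\,d\nu$, and $d_0(\nu,\nu')=|\nu-\nu'|(\X)$ for the total variation
distance.

\begin{assumption}\label{ass:drift}
There are $V:\X\to[0,\infty)$, $\gamma\in(0,1)$ and $K>0$ with
$\P V\le\gamma V+K$.
\end{assumption}

\begin{assumption}\label{ass:small}
To each $R>0$ there corresponds $\ab_0\in(0,1)$ such that
$d_0(\delta_x\P,\delta_y\P)\le2\ab_0$ whenever $V(x),V(y)\le R$.
\end{assumption}

For $\beta>0$ and a finite signed measure $\nu$, put
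\[
 \|\nu\|_\beta=\int(\beta^{-1}+\sqrt V)\,d|\nu|
 =\sup\big\{\nu f:|f|\le\beta^{-1}+\sqrt V\big\}.
\]
This is $\beta^{-1}$ times the weighted total variation norm that \cite{JM}
builds on $\sqrt V$, so the two have the same contraction constants. The
following form of Harris' theorem is proved in the Appendix.

\begin{proposition}[after \cite{HM}]\label{prop:harris}
Under Assumptions \ref{ass:drift} and \ref{ass:small} there are $\beta>0$ and
$\ab\in[0,1)$ such that
\begin{equation}\label{eq:contract}
 \|\nu\P\|_\beta\le\ab\|\nu\|_\beta\qquad\text{whenever }\nu(\X)=0.
\end{equation}
Moreover, $\P$ has a unique invariant probability measure $\mu_0$, and
$\mu_0\sqrt V<\infty$.
\end{proposition}

\subsection{The error bound}

Let $(X_k^\epsilon)$ be a Markov chain with $X_0^\epsilon=x_0$ whose kernel
$\P_\epsilon$ satisfies two conditions.

\begin{assumption}\label{ass:close}
There is $\delta\ge0$ such that, for every $x$,
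\[
 \int(1+V)\,d|\delta_x\P_\epsilon-\delta_x\P|\le\epsilon(1+\delta V(x)).
\]
\end{assumption}

\begin{assumption}\label{ass:drifteps}
There are $\gamma_\epsilon\in(0,1)$ and $K_\epsilon>0$ with
$\P_\epsilon V\le\gamma_\epsilon V+K_\epsilon$.
\end{assumption}

By iteration,
$\E V(X_k^\epsilon)\le\gamma_\epsilon^kV(x_0)+K_\epsilon/(1-\gamma_\epsilon)$,
and hence
\begin{equation}\label{eq:vn}
 \frac1n\sum_{k=0}^{n-1}\E V(X_k^\epsilon)\le
 v_n:=\frac{K_\epsilon+V(x_0)/n}{1-\gamma_\epsilon}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:drift}, \ref{ass:small}, \ref{ass:close} and
\ref{ass:drifteps} hold. Take any $\beta>0$ and $\ab\in[0,1)$ satisfying
\eqref{eq:contract}, and set
\[
 C=\frac{\max\{1,\ \mu_0\sqrt V,\ 2/\beta\}}{1-\ab}.
\]
Then for every $|\varphi|\le\sqrt V$ and $n\ge1$,
\begin{equation}\label{eq:main}
 \E\Big(\frac1n\sum_{k=0}^{n-1}\varphi(X_k^\epsilon)-\mu_0\varphi\Big)^2
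 \le6C^2\Big(\epsilon(1+\delta v_n)+(1-\ab^2)\frac{1+v_n}{n}\Big).
\end{equation}
In particular, with $c_0=2+2\delta K_\epsilon/(1-\gamma_\epsilon)$ and $c_1=2$,
the left side is at most
\begin{equation}\label{eq:JM}
 3C^2\epsilon c_0+\frac{3C^2}{n}\Big(2+\frac{2K_\epsilon}{1-\gamma_\epsilon}
 +\frac{\epsilon\delta c_1V(x_0)}{1-\sqrt{\gamma_\epsilon}}\Big)
 +\frac{6C^2V(x_0)}{(1-\gamma_\epsilon)n^2}.
\end{equation}
\end{theorem}

\begin{proof}
Write $X_k=X_k^\epsilon$, $\|\cdot\|=\|\cdot\|_\beta$, $g=\varphi-\mu_0\varphi$
and $A=(1-\ab)C$. Since $g(x)=(\delta_x-\mu_0)\varphi$,
\begin{equation}\label{eq:b}
 g(x)^2\le|g(x)|\,\|\delta_x-\mu_0\|
 \le A^2\big(1+\sqrt{V(x)}\big)\big(2+\sqrt{V(x)}\big)
 \le\tfrac72A^2(1+V(x))=:b(x).
\end{equation}
The measure $|\delta_x\P_\epsilon-\delta_x\P|$ has mass at most $2$, and
$(\beta^{-1}+\sqrt V)^2\le\frac54A^2(1+V)$. So by Cauchy--Schwarz and
Assumption~\ref{ass:close},
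\begin{equation}\label{eq:e}
 \|\delta_x\P_\epsilon-\delta_x\P\|^2
 \le\tfrac52A^2\epsilon(1+\delta V(x))=:e(x)^2.
\end{equation}
Put $b_k=\E b(X_k)$ and $e_k=(\E e(X_k)^2)^{1/2}$, and define
\[
 S_k=\sum_{j=0}^{k-1}g(X_j),\qquad s_k=(\E S_k^2)^{1/2},\qquad
 \nu_k=\E\big[S_k(\delta_{X_k}-\mu_0)\big].
\]
Thus $\nu_kf=\E[S_k(f(X_k)-\mu_0f)]$. We have $\nu_k(\X)=0$, $s_0=0$ and
$\nu_0=0$, and both $s_k$ and $\|\nu_k\|$ are finite by \eqref{eq:vn}.

Squaring $S_{k+1}=S_k+g(X_k)$ gives the first inequality,
\begin{equation}\label{eq:first}
 s_{k+1}^2=s_k^2+2\nu_k\varphi+\E g(X_k)^2\le s_k^2+2\|\nu_k\|+b_k.
\end{equation}
Since $S_{k+1}$ depends only on $X_0,\dots,X_k$ and $\mu_0\P=\mu_0$, the Markov
property gives
\begin{align*}
 \nu_{k+1}&=\E\big[S_{k+1}(\delta_{X_k}\P_\epsilon-\mu_0)\big]\\
 &=\Big(\nu_k+\E\big[g(X_k)(\delta_{X_k}-\mu_0)\big]\Big)\P
 +\E\big[S_{k+1}(\delta_{X_k}\P_\epsilon-\delta_{X_k}\P)\big].
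\end{align*}
Apply \eqref{eq:contract} and \eqref{eq:b} to the first term, and \eqref{eq:e}
and Cauchy--Schwarz to the other. This is the second inequality,
\begin{equation}\label{eq:second}
 \|\nu_{k+1}\|\le\ab\big(\|\nu_k\|+b_k\big)+e_ks_{k+1}.
\end{equation}

It remains to sum. For $1\le m\le n$, adding \eqref{eq:second} over $k<m-1$ gives
\[
 (1-\ab)\sum_{k<m}\|\nu_k\|\le\ab\sum_{k<n}b_k+\sum_{0<k<m}e_{k-1}s_k.
\]
Adding \eqref{eq:first} over $k<m$ then gives
\[
 s_m^2\le B^2+2\sum_{0<k<m}h_ks_k,\qquad\text{where}\quad
 B=\Big(\frac{1+\ab}{1-\ab}\sum_{k<n}b_k\Big)^{1/2},\quad
 h_k=\frac{e_{k-1}}{1-\ab}.
\]
By induction $s_m\le B+\sum_{0<k<m}h_k$, because inserting this bound for each
$k<m$ turns the right side into $(B+\sum h_k)^2-\sum h_k^2$. For $m=n$ this reads
\begin{equation}\label{eq:general}
 s_n\le\Big(\frac{1+\ab}{1-\ab}\sum_{k<n}b_k\Big)^{1/2}
 +\frac1{1-\ab}\sum_{k<n}e_k.
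\end{equation}
By \eqref{eq:vn} and concavity of the square root,
\[
 \frac{s_n}{n}\le C\sqrt{\tfrac72(1-\ab^2)(1+v_n)/n}
 +C\sqrt{\tfrac52\,\epsilon(1+\delta v_n)}.
\]
As $\frac72+\frac52=6$, Cauchy--Schwarz yields \eqref{eq:main}. To obtain
\eqref{eq:JM}, substitute $v_n$ and use $1-\ab^2\le1$ and
$\gamma_\epsilon\le\sqrt{\gamma_\epsilon}$.
\end{proof}

\begin{remark}
The weight enters only through the formulas for $b$ and $e$. Let $\|\nu\|$
instead be the supremum of $\nu f$ over the $1$-Lipschitz functions of a lower
semicontinuous metric $d$, suppose \eqref{eq:contract} holds for it, and let
$\varphi$ be $1$-Lipschitz. The same proof gives \eqref{eq:general} for any
$b(x)\ge|g(x)|\,\|\delta_x-\mu_0\|$ and
$e(x)\ge\|\delta_x\P_\epsilon-\delta_x\P\|$, provided $\mu_0d(x_0,\cdot)$,
$\E d(x_0,X_k^\epsilon)^2$, $b_k$ and $e_k$ are finite. Compare
\cite[Remark 1.12]{JM}.
\end{remark}

\section{Constants and examples}\label{sec:constants}

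The proof is complete. This section compares its constants with those of
\cite{JM} and tests them on small chains.

\subsection{Comparison with the original statement}

The bound \eqref{eq:JM} is that of \cite[Theorem 1.11]{JM}, with the
$\mathcal O(n^{-2})$ term written out. Our $c_0$ and $c_1$ are no larger than the
values allowed there, namely
\[
 2+5\frac{(\delta\vee\sqrt\delta)(K_\epsilon\vee\sqrt{K_\epsilon})}
 {(1-\sqrt{\gamma_\epsilon})^2}
 \qquad\text{and}\qquad
 2+\frac{\sqrt{K_\epsilon}}{1-\sqrt{\gamma_\epsilon}}.
\]
For $C$, the statement in \cite{JM} and its proof give different formulas,
\begin{equation}\label{eq:twoC}
 \frac{1\wedge\mu_0V}{1-\ab}\qquad\text{and}\qquad
 \frac{1\vee\mu_0\sqrt V}{1-\ab}
\end{equation}
respectively, for an ``appropriate'' scale $\beta$. That scale is also required
to exceed the one used for the weight $V$. This is no restriction, since by the
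Appendix the latter can be taken arbitrarily small.

If $\ab$ is only required to satisfy \eqref{eq:contract}, as in
\cite[Theorem 1.3]{JM}, it can be increased towards $1$. Theorem~\ref{thm:main}
then gives \eqref{eq:JM} with either formula, because the hypothesis
$|\varphi|<\sqrt V$ of \cite{JM} forces $\mu_0V>0$. On the stricter reading,
$\ab$ is the least constant $a(\beta)$ for which \eqref{eq:contract} holds. The
first formula is then false, as we show below, and is evidently a misprint. The
second coincides with our $C$ whenever $\beta(1\vee\mu_0\sqrt V)\ge2$, and can
always be recovered by a choice of scale.

\begin{remark}\label{rem:scale}
If $a(\beta)<1$, there is $\beta'\ge\beta$ such that $a(\beta')<1$ and the bound
\eqref{eq:JM} holds with $C=(1\vee\mu_0\sqrt V)/(1-a(\beta'))$.
\end{remark}

\begin{proof}
If $a(\beta\vee2)<1$, apply Theorem~\ref{thm:main} at $\beta'=\beta\vee2$.
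Otherwise $\beta<2$ and $a(2)\ge1$. The function $a$ is continuous, since
$\|\cdot\|_t\le\|\cdot\|_s\le(t/s)\|\cdot\|_t$ for $s\le t$, so it takes every
value in $[a(\beta),1)$ on $[\beta,2]$. Choose $\beta'$ so that the stated
constant equals the constant of Theorem~\ref{thm:main} for the pair
$(\beta,a(\beta))$.
\end{proof}

\subsection{Three examples}

\emph{The minimum in \eqref{eq:twoC} fails for $\ab=a(\beta)$, whatever the
scale.} On $\{0,1\}$ take $V\equiv t\in(0,1)$, $\delta_x\P=\delta_0$,
$\delta_x\P_\epsilon=\delta_1$ and $\varphi=\frac12\sqrt t\,\1_{\{1\}}$. The
assumptions hold with $\epsilon=4$ and $\delta=0$, and $a\equiv0$. As
$n\to\infty$ the mean square error tends to $t/4$, while \eqref{eq:JM} with $C=t$
tends to $24t^2$. This is too small when $t<1/96$.

\emph{A bound valid at every contracting scale must involve $\beta$.} On
$\{0,1,2\}$ take $V=(1,1,T^2)$ with $T\ge1$, and
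\[
 \delta_0\P=\delta_2\P=\delta_0,\qquad \delta_1\P=\tfrac12(\delta_0+\delta_2).
\]
Let $\P_\epsilon$ agree with $\P$ except that $\delta_0\P_\epsilon=\delta_1$.
Again the assumptions hold with $\epsilon=4$ and $\delta=0$, and
$\mu_0=\delta_0$. Checking the three pairs of states gives $a(1/T)\le3/4$. At
this scale the second formula in \eqref{eq:twoC} is at most $4$, which would
bound the limiting error by $384$. But $\P_\epsilon$ is irreducible with
invariant law $(\frac25,\frac25,\frac15)$, so for $\varphi=\frac T2\1_{\{2\}}$
the limiting error is $T^2/100$. The term $2/\beta$ in Theorem~\ref{thm:main}
therefore cannot be dropped.

\emph{The power of the gap in the variance term is optimal.} On $\{-1,1\}$ let
$\P=\P_\epsilon$ change sign with probability $(1-\ab)/2$. Take $V\equiv1$,
$\varphi(x)=x$, $\beta=2$, $\epsilon=0$ and $K_\epsilon=1-\gamma_\epsilon$. After
multiplication by $n$, the left side of \eqref{eq:main} tends to
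$(1+\ab)/(1-\ab)$ and the right side to $12(1+\ab)/(1-\ab)$.

\appendix

\section{Proof of Proposition \ref{prop:harris}}

This is the argument of \cite{HM}, written for measures. Let $W=V^p$ and
$w=\beta^{-1}+W$, and write $\|\nu\|=\int w\,d|\nu|$. The proposition is the case
$p=\frac12$, but any $p\in(0,1]$ works. By Jensen's inequality,
\[
 \P W\le(\gamma V+K)^p\le(1-2\theta)W+\kappa,\qquad
 \theta=\tfrac12(1-\gamma^p),\quad\kappa=K^p.
\]
Take $\ab_0$ from Assumption~\ref{ass:small} with $R=(4\kappa/\theta)^{1/p}$, and
take any $0<\beta\le(1-\ab_0)/(2\kappa)$. For all $x,y$, with $u=W(x)+W(y)$,
\[
 d_0(\delta_x\P,\delta_y\P)\le2-4\beta\kappa+\beta\theta u.
\]
Indeed, if $\theta u\ge4\kappa$ the right side is at least $2$, and otherwise the
left side is at most $2\ab_0\le2-4\beta\kappa$. Hence, with
$\ab=1-\min\{\beta\kappa,\theta\}$,
\begin{align*}
 \|\delta_x\P-\delta_y\P\|
 &\le\beta^{-1}d_0(\delta_x\P,\delta_y\P)+\P W(x)+\P W(y)\\
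 &\le2\beta^{-1}(1-\beta\kappa)+(1-\theta)u\le\ab\big(w(x)+w(y)\big).
\end{align*}
After scaling, a nonzero $\nu$ of mass zero is a difference $\nu^+-\nu^-$ of
mutually singular probability measures. Then
$\nu\P=\iint(\delta_x\P-\delta_y\P)\,\nu^+(dx)\,\nu^-(dy)$, so
$\|\nu\P\|\le\ab(\nu^+w+\nu^-w)=\ab\|\nu\|$.

In particular $\sum_k\|\delta_x\P^{k+1}-\delta_x\P^k\|<\infty$. Thus
$\delta_x\P^k$ converges in norm to a probability measure $\mu_0$, which is
invariant and has $\mu_0W<\infty$. By contraction the limit does not depend on
$x$. Integrating this convergence against any invariant probability measure
shows that it equals $\mu_0$. \qed

\medskip
With $p=1$ and $\beta\le1$, the contraction, Assumption~\ref{ass:close} and the
triangle inequality also give the one-step perturbation bound
\cite[Theorem 1.5]{JM}, just as they do there.

\end{document}
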